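# A Higher-Order Convolution Theorem for Frequency-Domain Estimators, with the Exact Cost of Using the Periodogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stationary Gaussian process, Whittle's estimator and the maximum likelihood estimator have the same limit law. We determine what is lost beyond that limit by *any* estimator that uses the data only through the periodogram at the Fourier frequencies. The law of every efficient estimator of this kind is, up to a negligible error, the convolution of the law of a time-domain estimator with a Gaussian residual. No stochastic or Edgeworth expansion is assumed. The residual is determined by the Fisher information lost by the periodogram, and it matches the difference between the Bayes risks. We then compute this loss for $T$ observations. For ARMA processes it tends to an explicit constant. For a memory parameter $d\ne0$ it diverges like
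$$\frac{4}{3\pi^2}\tan^2(\pi d)\,(1+\pi d\tan \pi d)\,\log^3T .$$
For planar random fields it is of order $\sqrt T$, so the residual is nondegenerate already at second order. For short-memory series, a positive loss remains in general even when the periodogram is known at all frequencies.

## 1. Introduction

The convolution theorem of Hájek (1970) compares estimators in a strong sense: the limit law of a regular estimator is that of an efficient one plus independent noise. It cannot separate two efficient estimators. For that purpose Fisher (1925) and Rao (1962) proposed the amount of information lost by a statistic, and Hodges and Lehmann (1970) proposed the number of observations wasted. Pfanzagl and Wefelmeyer (1978) and Akahira and Takeuchi (1981) developed such comparisons through asymptotic expansions.

In time series analysis, the main comparison of this kind is between the exact Gaussian likelihood and methods based on the periodogram (Whittle, 1953). Whittle's estimator is efficient, even under long memory (Fox and Taqqu, 1986; Dahlhaus, 1989). For random fields its bias must first be corrected (Guyon, 1982; Dahlhaus and Künsch, 1987), for instance by the debiased Whittle likelihood (Sykulski et al., 2019; Guillaumin et al., 2022). For ARMA models, Taniguchi (1987, 1991) proved the second-order efficiency of bias-adjusted minimum contrast estimators and compared them at third order. Andrews and Lieberman (2005) obtained Edgeworth expansions for Whittle's estimator under long memory.

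The two likelihoods have also been compared directly. Subba Rao and Yang (2021) express their difference through predictions across the ends of the sample. Choudhuri, Ghosal and Roy (2004) prove contiguity of the corresponding measures, and Golubev, Nussbaum and Zhou (2010) prove asymptotic equivalence of the corresponding experiments.

Recently, Hirukawa, Taniguchi and Hallin (2026) sought a convolution theorem at second order. They consider estimators with a prescribed stochastic expansion, and their residual vanishes for every efficient estimator. They then compare the maximum likelihood and Whittle estimators through the derivative of the bias. This criterion favours maximum likelihood in the AR(1) model and Whittle's estimator in the MA(1) model.

Bias can be corrected, which leaves a more basic question. Does the passage to the periodogram carry a cost that no choice of estimator can remove, and how large is it? We answer this question with a convolution theorem whose residual does not vanish. Expressed as a number of observations, the cost is as follows.

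| Model | Observations lost out of $T$, as $T\to\infty$ |
|---|---|
| AR(1), parameter $\rho$ | $(1+4\rho^2)/(1-\rho^2)$ |
| MA(1), parameter $\psi$ | $(1+8\psi^2+\psi^4-2\psi^6)/(1-\psi^2)^3$ |
| ARFIMA$(0,d,0)$, $d\neq0$ | $8\pi^{-4}\tan^2(\pi d)(1+\pi d\tan\pi d)\log^3T$ |
| Field on a cube in $\mathbb Z^\nu$ | exact order $T^{1-1/\nu}$ |

The higher-order results for time series cited above concern particular estimating equations. We know of no earlier result at this precision for arbitrary functions of the periodogram. The obstacle is that the joint density of the periodogram is an integral over about $T/2$ dependent phases. We avoid evaluating it by integrating by parts in the phases (Lemma 3.2).

Section 2 describes the models. Section 3 states and proves the convolution theorem. Section 4 computes the residual for short memory, random fields and long memory, and then treats the periodogram at all frequencies. The lemmas are proved in the Appendix.

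## 2. The periodogram and its loss of information

### 2.1. Models

We observe a centred stationary Gaussian field $X=(X_t)$ at the $T=n^\nu$ points of $\{1,\dots,n\}^\nu$. A time series is the case $\nu=1$. The spectral density is $f_\theta$, with $\theta$ in an open set $\Theta\subset\mathbb R^p$. The autocovariances are $\gamma(h)=\int e^{ih\cdot\lambda}f_\theta(\lambda)\,d\lambda$, and the covariance matrix of $X$ is $G_\theta$. One of the following assumptions is in force throughout.

**Assumption S (short memory).** The function $f_\theta(\lambda)$ is positive and $C^\infty$ on $\Theta\times(\mathbb R/2\pi\mathbb Z)^\nu$. In this case put $a_T=n^{\nu-1}$ and $\tau_T=1$.

**Assumption L (ARFIMA).** We have $\nu=1$ and $f_\theta(\lambda)=|1-e^{i\lambda}|^{-2d}f^*_\theta(\lambda)$, where $d=\theta_1\in(-\frac12,\frac12)$. Here $f^*_\theta$ is the spectral density of a causal invertible ARMA process whose coefficients and innovation variance are analytic in $\theta$. In this case put $a_T=\log^3T$ and $\tau_T=\log T$.

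In both cases $a_T=o(T)$. We also assume that
$$\Gamma(\theta)=\frac1{2(2\pi)^\nu}\int\nabla\log f_\theta\,(\nabla\log f_\theta)^\top d\lambda$$
is positive definite. Let $S(\theta)$ be the score of $X$, let $I_T=\operatorname{Var}_\theta S(\theta)$, and let $\Delta_T=T^{-1/2}S(\theta)$. An estimator $\hat\theta_T$ with values in $\Theta$ is *efficient at $\theta$* if
$$\sqrt T(\hat\theta_T-\theta)=\Gamma^{-1}\Delta_T+o_{\rm P}(1)\quad\text{under }{\rm P}_\theta .$$

We write $|A|$ for the Euclidean (Frobenius) norm and $\|A\|$ for the operator norm. The letter $K$ denotes constants that do not depend on $T$.

### 2.2. Loss of information

For $j\in(\mathbb Z/n\mathbb Z)^\nu$ put $\lambda_j=2\pi j/n$ and
$$\zeta_j=\{(2\pi)^\nu T\}^{-1/2}\sum_tX_te^{-it\cdot\lambda_j},\qquad m_j(\theta)={\rm E}_\theta|\zeta_j|^2 .$$
The *periodogram* is $Y=(|\zeta_j|^2)_j$. Given $Y$, the law of $X$ has density proportional to $\exp(-X^\top G_\theta^{-1}X/2)$ with respect to the uniform distribution of the phases. We always use this version of the conditional law.

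The score of $Y$ is ${\rm E}_\theta[S(\theta)\mid Y]$. Define the *conditional score* and the *loss of information* by
$$s(\theta)=S(\theta)-{\rm E}_\theta[S(\theta)\mid Y],\qquad \delta_T=\operatorname{Var}_\theta s(\theta).$$
The Fisher information of $Y$ is then $I_T-\delta_T$.

The debiased Whittle score and its difference from the exact score are
$$S^{\rm W}(\theta)=\frac12\sum_j\Big(\frac{|\zeta_j|^2}{m_j}-1\Big)\nabla\log m_j,\qquad q(\theta)=S(\theta)-S^{\rm W}(\theta).$$
Since $S^{\rm W}$ is a function of $Y$,
$$s=q-{\rm E}_\theta[q\mid Y],\qquad \delta_T=\operatorname{Var}q-\operatorname{Var}{\rm E}_\theta[q\mid Y].\tag{2.1}$$

## 3. A higher-order convolution theorem

### 3.1. An approximation of the conditional score

Group each frequency $j$ with $-j$, and label the groups by $k$. If $j\ne-j$, let $z_k=(2/m_j)^{1/2}(\operatorname{Re}\zeta_j,\operatorname{Im}\zeta_j)^\top$. For the at most $2^\nu$ frequencies with $j=-j$, let $z_k$ be the scalar $\zeta_j/m_j^{1/2}$. Then $z=D_\theta^{-1}OX$, where $O$ is orthogonal and $D_\theta^2$ is diagonal with entries $(2\pi)^\nu m_j$. Write
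$$\operatorname{Var}_\theta z=\Sigma=I+R,\qquad w=\Sigma^{-1}z,\qquad b=z-w=Rw .$$
For a matrix $A$, we denote its blocks by $A_{jk}$ and its $k$th block row by $A_k$. By construction $\operatorname{tr}R_{kk}=0$.

Fix a direction $e\in\mathbb R^p$, and denote differentiation along $e$ by a dot. Let $V$ be the $T\times T$ diagonal matrix with entries $v_j=\dot m_j/m_j$, so that $\dot z=-Vz/2$. Up to nonrandom terms,
$$e^\top S=\tfrac12(w^\top Vz+w^\top\dot Rw),\qquad e^\top S^{\rm W}=\tfrac12z^\top Vz,$$
and therefore
$$e^\top q=\tfrac12(w^\top\dot Rw-b^\top Vz)=w^\top Cz,\qquad C=\tfrac12(\dot R\Sigma^{-1}-RV).\tag{3.1}$$

Let $c_{jk}={\rm E}\,\zeta_j\bar\zeta_k$. For $\nu=1$ and $j\ne k$, summing a geometric series at each lag gives
$$c_{jk}=\iota_{jk}\,\frac{g_T(\lambda_j)-g_T(\lambda_k)}{2\pi T\sin\{(\lambda_j-\lambda_k)/2\}},\qquad g_T(\lambda)=\sum_{h=1}^{T-1}\gamma(h)\sin h\lambda,\tag{3.2}$$
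where $\iota_{jk}$ has modulus one and does not depend on $f_\theta$.

**Lemma 3.1.** *Let $R'$ stand for $R$ or any of its $\theta$-derivatives of order one or two. Locally uniformly in $\theta$,*
$$\|\Sigma\|+\|\Sigma^{-1}\|+\|R'\|\le K,\qquad\|V\|\le K\tau_T,\qquad|R'|^2\le Ka_T/\tau_T^2,\tag{3.3}$$
*and the second derivatives of $\log m_j$ are bounded. Moreover:*

*(i) Under S, $|R'_k|^2\le K/n$ and $|R'_{kk}|\le K/n$.*

*(ii) Under L, label the blocks by $0\le k\le T/2$ and put $\bar k=\max(|k|,1)$. For some $\eta\in(0,\frac12)$,*
$$|R'_{jk}|\le K\,\bar j^{-\eta}\,\bar k^{\eta-1}\quad(j\le k),\qquad v_k=2e_1\log(T/\bar k)+O(1).\tag{3.4}$$
*In particular $|R'_k|^2\le K/\bar k$. For fixed $\theta$, if $k\to\infty$ and $k/T\to0$, then*
$$k|R_k|^2\to2\kappa(d),\qquad\kappa(d)=\pi^{-2}\tan^2(\pi d)(1+\pi d\tan\pi d).\tag{3.5}$$

Bounds like (3.4), with an additional logarithm, appear in Robinson (1995) and Moulines and Soulier (1999). The next inequality is the main tool. It shows that a quadratic form spread over the off-diagonal blocks is almost unpredictable from the periodogram.

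**Lemma 3.2.** *For every $T\times T$ matrix $C$,*
$$\operatorname{Var}{\rm E}[w^\top Cz\mid Y]\le K\Big\{\sum_k|C_k|^2|R_k|^2+\sum_k|C_{kk}|^2+\sum_{k\ {\rm scalar}}|C_k|^2\Big\},$$
*where $K$ depends only on bounds for $\|\Sigma\|$ and $\|\Sigma^{-1}\|$.*

**Lemma 3.3.** *Fix $\theta$ and $r_0>0$, and write $t=\theta+u/\sqrt T$. Under ${\rm P}_\theta$, uniformly in $|u|\le r_0$:*

*(i) $\operatorname{Var}q(\theta)=O(a_T)$ and $\operatorname{Var}\nabla q(t)=O(\tau_T^2a_T)$.*

*(ii) $\operatorname{Var}{\rm E}[q(\theta)\mid Y]$ is $O(n^{\nu-2})$ under S and $O(\log^2T)$ under L. In both cases it is $o(a_T)$.*

*(iii) $I_T/T\to\Gamma$, and $\log(d{\rm P}_t/d{\rm P}_\theta)-u^\top\Delta_T+\frac12u^\top\Gamma u\to0$ in $L^2$. For every $r<\infty$, the likelihood ratios are eventually bounded in $L^r$.*

*(iv) $\Delta_T$ converges in law to $N(0,\Gamma)$. It is asymptotically independent of $a_T^{-1/2}s(\theta)$, and of any fixed number of linear forms in $X$ with bounded variances.*

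*Proofs.* See the Appendix. ∎

### 3.2. Main result

Given an estimator $\hat\theta_T$ based on $Y$, define its *companion* by one scoring step with the conditional score:
$$\tilde\theta_T=\hat\theta_T+T^{-1/2}J_T\mathbf 1\{|J_T|\le1\},\qquad J_T=T^{-1/2}\Gamma(\hat\theta_T)^{-1}s(\hat\theta_T).\tag{3.6}$$
The companion is a function of $X$ and does not involve the true parameter. Put
$$\Omega_T=T^{-1}\Gamma^{-1}\delta_T\Gamma^{-1}.$$

**Theorem 3.1 (Convolution theorem for periodogram-based estimators).** *Let Assumption S or L hold.*

*(i) Let $\hat\theta_T$ be any measurable function of $Y$ that is efficient at $\theta$. Then $\tilde\theta_T$ is efficient at $\theta$, and under ${\rm P}_\theta$*
$$\mathcal L\big(\sqrt T(\hat\theta_T-\theta)\big)=\mathcal L\big(\sqrt T(\tilde\theta_T-\theta)\big)*N(0,\Omega_T)+o(a_T/T).\tag{3.7}$$
*The remainder is understood after integration against any $\ell\in C^3(\mathbb R^p)$ that is constant outside a compact set.*

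*(ii) Let $\Pi$ be a compactly supported probability measure on $\mathbb R^p$. Let $B_T(Y)$ and $B_T(X)$ be the minima of*
$$\int{\rm E}_{\theta+u/\sqrt T}\,\big|\sqrt T(\hat\theta-\theta)-u\big|^2\,\Pi(du)$$
*over all functions $\hat\theta$ of $Y$ and of $X$, respectively. Then*
$$B_T(Y)-B_T(X)=T^{-1}\operatorname{tr}(\delta_TM_\Pi)+o(a_T/T).\tag{3.8}$$
*Here $M_\Pi={\rm E}[\operatorname{Var}(u\mid Z)^2]$, where $u\sim\Pi$ and $Z\mid u\sim N(u,\Gamma^{-1})$. If $\Pi$ is uniform on a ball whose radius tends to infinity, then $M_\Pi\to\Gamma^{-2}$.*

With $\Gamma^{-2}$ in place of $M_\Pi$, the leading term of (3.8) is $\operatorname{tr}\Omega_T$, the mean square of the residual in (3.7). In this sense the residual accounts for the whole advantage of $X$ over $Y$.

*Proof.* Fix $r_0$ and write $t=\theta+u/\sqrt T$ with $|u|\le r_0$. Expectations and norms $\|\cdot\|_r$ are taken under ${\rm P}_\theta$. Put
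$$\varepsilon=(a_T/T)^{1/2},\qquad\xi_t=a_T^{-1/2}\{q(t)-{\rm E}[q(t)\mid Y]\},\qquad\xi=\xi_\theta,\qquad\varrho=\sup_{|u|\le r_0}|\xi_t-\xi| .$$
By (2.1), ${\rm E}\,\xi\xi^\top=\delta_T/a_T$.

*Step 1: the conditional experiment.* A centred Gaussian quadratic form $Q$ satisfies $\|Q\|_r\le r\|Q\|_2$ for $r\ge2$. Lemma 3.3(i) therefore gives
$$\|\xi\|_r\le Kr,\qquad\|\nabla_u\xi_t\|_r\le Kr\tau_T/\sqrt T .$$
Morrey's inequality bounds $\varrho$ by a constant times the $L^{p+1}(du)$ norm of $\nabla_u\xi_t$. Hence $\|\varrho\|_r\le Kr\tau_T/\sqrt T$. Below, a random remainder is called $o(\varepsilon)$ if its supremum over $u$ is $o(\varepsilon)$ in every $L^r$, and similarly for $O(\cdot)$.

Since $S^{\rm W}$ is a function of $Y$, the conditional law of $X$ given $Y$ under $t$ has density $e^{\Lambda_t}/{\rm E}[e^{\Lambda_t}\mid Y]$ with respect to that under $\theta$, where
$$\Lambda_t=\varepsilon\int_0^1u^\top\xi_{\theta+x(t-\theta)}\,dx=\varepsilon u^\top\xi+o(\varepsilon).$$
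The moment bounds show that $\exp(\sup_u|\Lambda_t|)$ is eventually bounded in every $L^r$. Also ${\rm E}[\Lambda_t\mid Y]=0$, so $1\le{\rm E}[e^{\Lambda_t}\mid Y]=1+O(\varepsilon^2)$. It follows that
$$\log\frac{e^{\Lambda_t}}{{\rm E}[e^{\Lambda_t}\mid Y]}=\varepsilon u^\top\xi+o(\varepsilon)\tag{3.9}$$
and, because ${\rm E}[\xi_t\mid Y]=0$,
$$a_T^{-1/2}s(t)=\xi_t-\frac{{\rm E}[\xi_te^{\Lambda_t}\mid Y]}{{\rm E}[e^{\Lambda_t}\mid Y]}=\xi_t-\varepsilon\,{\rm E}[\xi\xi^\top\mid Y]\,u+o(\varepsilon).\tag{3.10}$$

*Step 2: proof of (i).* Let $U=\sqrt T(\hat\theta_T-\theta)$ and $\tilde U=\sqrt T(\tilde\theta_T-\theta)$. Take $r_0$ so large that $\ell$ is constant on $\{|u|\ge r_0-1\}$. Since $|\tilde U-U|\le1$, we have $\ell(\tilde U)=\ell(U)$ outside the event $A=\{|U|\le r_0\}$.

On $A$, substitute $t=\hat\theta_T$ in (3.10). Both $A$ and $\hat\theta_T$ are determined by $Y$, so ${\rm E}[\xi_{\hat\theta_T}\mid Y]=0$ exactly. This is why no expansion of $\hat\theta_T$ is needed. Using the continuity of $\Gamma$, we obtain on $A$
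$$J_T=\varepsilon\Gamma^{-1}\xi+o(\varepsilon),\qquad{\rm E}[J_T\mid Y]=-\varepsilon^2\Gamma^{-1}{\rm E}[\xi\xi^\top\mid Y]\,U+o(\varepsilon^2).$$
As $r_0$ can be arbitrarily large, $\tilde\theta_T$ is efficient.

Expand $\ell$ to second order at $U$. The Taylor remainder and the truncation in (3.6) each contribute $O({\rm E}|J_T|^3\mathbf 1_A)=O(\varepsilon^3)$. Thus
$${\rm E}\ell(\tilde U)-{\rm E}\ell(U)=\varepsilon^2\,{\rm E}\Big[-\nabla\ell(U)^\top\Gamma^{-1}\xi\xi^\top U+\tfrac12\,\xi^\top\Gamma^{-1}\nabla^2\ell(U)\Gamma^{-1}\xi\Big]+o(\varepsilon^2).$$
By Lemma 3.3(iv), $U$ converges in law to $Z_0\sim N(0,\Gamma^{-1})$ and is asymptotically independent of $\xi$. The functions of $U$ in the display are bounded and continuous, and $|\xi|^2$ is uniformly integrable. We may therefore replace $U$ by $Z_0$ and $\xi\xi^\top$ by $\delta_T/a_T$. Since ${\rm E}[Z_0\nabla\ell(Z_0)^\top]=\Gamma^{-1}{\rm E}\nabla^2\ell(Z_0)$, this gives
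$${\rm E}\ell(U)={\rm E}\ell(\tilde U)+\tfrac12\operatorname{tr}\{\Omega_T\,{\rm E}\nabla^2\ell(Z_0)\}+o(\varepsilon^2).\tag{3.11}$$
Adding an independent $N(0,\Omega_T)$ vector to $\tilde U$ gives the same right-hand side, by Taylor's formula and $\Omega_T=O(\varepsilon^2)$. This proves (3.7).

*Step 3: proof of (ii).* Let $\bar L=\int(d{\rm P}_t/d{\rm P}_\theta)\,\Pi(du)$. Let $\bar u_X$ and $\bar u_Y$ be the two posterior means of $u$. By orthogonality of conditional expectations,
$$B_T(Y)-B_T(X)={\rm E}\big[\bar L\,|\bar u_X-\bar u_Y|^2\big].$$
By (3.9), the posterior given $Y$ is the posterior given $X$ reweighted by $\exp\{-\varepsilon u^\top\xi+o(\varepsilon)\}$. Since $u$ is bounded,
$$\bar u_X-\bar u_Y=\varepsilon\operatorname{Var}(u\mid X)\,\xi+o(\varepsilon).$$
By Lemma 3.3(iii), the matrix $\bar L\operatorname{Var}(u\mid X)^2$ is bounded in every $L^r$. It equals $\Psi(\Delta_T)+o_{\rm P}(1)$, where $\Psi$ is the corresponding continuous function in the Gaussian shift experiment. The mean of $\Psi$ under $N(0,\Gamma)$ is $M_\Pi$. Asymptotic independence of $\Delta_T$ and $\xi$ now gives (3.8).

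Finally, for a uniform prior on a ball, the posterior given $Z$ is $N(Z,\Gamma^{-1})$ restricted to that ball. Its covariance is at most $\Gamma^{-1}$, because the ball is convex. It tends to $\Gamma^{-1}$ in probability as the radius grows. ∎

**Remark 3.1.** Let $p=1$, and let $\ell$ be even, nonconstant and nondecreasing on $[0,\infty)$. Then ${\rm E}\ell''(Z_0)=\Gamma\,{\rm E}[Z_0\ell'(Z_0)]>0$. By (3.11), the companion eventually has strictly smaller risk whenever $\liminf\delta_T/a_T>0$. The same companion works for all such losses and all $\theta$ at which $\hat\theta_T$ is efficient. To leading order, adding $\Omega_T$ to the variance $\Gamma^{-1}$ amounts to discarding $\delta_T/\Gamma$ observations. This is the quantity tabulated in Section 1.

**Remark 3.2.** Define symmetric matrices by $e^\top\mathcal We=\frac12\operatorname{tr}V^2$ and $e^\top\mathcal Pe=\frac12\operatorname{tr}(VR)^2$. Differentiating $t\mapsto{\rm E}_tS^{\rm W}(\theta)$ gives $\operatorname{Cov}(S,S^{\rm W})=\mathcal W$. Since $\operatorname{tr}(V^2R)=0$, we also have $\operatorname{Var}S^{\rm W}=\mathcal W+\mathcal P$. Hence
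$$\operatorname{Var}q=I_T-\mathcal W+\mathcal P.\tag{3.12}$$
By Lemma 3.3(ii), the information in $Y$ is $\mathcal W-\mathcal P+o(a_T)$. Since $\mathcal P=O(a_T)$, the Godambe information $\mathcal W(\mathcal W+\mathcal P)^{-1}\mathcal W$ of $S^{\rm W}$ has the same expansion. The debiased Whittle score therefore extracts all the information in the periodogram, up to $o(a_T)$.

## 4. Statistical applications: the cost of frequency-domain estimation

### 4.1. Short-memory series and random fields

For a function $\phi$ on the torus, write $[\phi]_h=(2\pi)^{-\nu}\int\phi(\lambda)e^{ih\cdot\lambda}d\lambda$. Put $v=\dot f/f$. For $\nu=1$, also put
$$\beta(\lambda)=-\frac1{2\pi}\sum_h|h|\gamma(h)e^{-ih\lambda},\qquad g(\lambda)=\sum_{h\ge1}\gamma(h)\sin h\lambda .$$

**Theorem 4.1.** *Let Assumption S hold.*

*(i) We have $\delta_T=I_T-\mathcal W+\mathcal P+O(n^{\nu-2})=O(n^{\nu-1})$, and*
$$\liminf_{n\to\infty}\frac{e^\top\delta_Te}{n^{\nu-1}}\ge\frac{(\min f)^2}{2}\sum_{h\in\mathbb Z^\nu}\big(|h_1|+\dots+|h_\nu|\big)\,[v/f]_h^2 .\tag{4.1}$$
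*Thus the loss is of exact order $n^{\nu-1}$ in every direction in which the derivative of $1/f_\theta$ is not a constant function.*

*(ii) If $\nu=1$, then $\delta_T\to\delta$, where*
$$\begin{aligned}e^\top\delta e={}&\sum_{k\ge1}k\big\{[\log f]_k[v^2]_k-[v]_k^2\big\}-\frac1{2\pi}\int_{-\pi}^{\pi}v\,\frac{\dot\beta-v\beta}{f}\,d\lambda\\&+\frac1{32\pi^4}\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}\Big\{\frac{g(\lambda)-g(\mu)}{\sin\frac{\lambda-\mu}2}\Big\}^2\frac{v(\lambda)v(\mu)}{f(\lambda)f(\mu)}\,d\lambda\,d\mu .\end{aligned}\tag{4.2}$$

*Proof.* (i) The first assertion follows from (2.1), (3.12) and Lemma 3.3.

Up to a constant, $e^\top q=\frac12X^\top(A-A^\circ)X$. Here $A=G^{-1}\dot GG^{-1}$, and $A^\circ$ is the circulant matrix with eigenvalues $(2\pi)^{-\nu}v_j/m_j$. Since $G\ge(2\pi)^\nu(\min f)I$,
$$\operatorname{Var}(e^\top q)\ge\tfrac12(2\pi)^{2\nu}(\min f)^2|A-A^\circ|^2 .$$
Fix $h$, and consider the pairs of sites $(t,t')$ with $t-t'\equiv h\pmod n$ and $t-t'\ne h$. Their number is asymptotic to $(|h_1|+\dots+|h_\nu|)n^{\nu-1}$. At these pairs $A^\circ_{tt'}\to(2\pi)^{-\nu}[v/f]_h$, and $|t-t'|\ge n/2$ for large $n$.

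The commutators of $G$ and $\dot G$ with multiplication by a coordinate of $t$ are Toeplitz matrices with bounded symbols. The corresponding commutators of $A$ therefore have bounded operator norm, so $\sum|t-t'|^2A_{tt'}^2=O(T)$. Thus the squared entries of $A$ at the pairs above sum to $O(n^{\nu-2})$. Keeping these pairs for finitely many $h$, and then enlarging the set of $h$, proves (4.1).

(ii) We expand the three terms of (3.12). Let $\mathsf T(\phi)$ be the $T\times T$ Toeplitz matrix with entries $[\phi]_{t-t'}$. For $x$ in a small complex disc put $\phi_x=f+x\dot f$ and
$$E_T(x)=\log\det\mathsf T(\phi_x)-T[\log\phi_x]_0 .$$
Then $e^\top(I_T-T\Gamma)e=-\frac12E_T''(0)$. For real $x$, the strong Szegő theorem states that $E_T(x)\to\sum_{k\ge1}k[\log\phi_x]_k^2$. For smooth symbols, $\mathsf T(\phi)\mathsf T(\chi)-\mathsf T(\phi\chi)$ is bounded in trace norm, being a sum of two products of Hilbert–Schmidt Hankel matrices. Both facts are in Böttcher and Silbermann (1999, Chapters 2 and 5).

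The second fact shows that $E_T'(x)=\operatorname{tr}\{\mathsf T(\phi_x)^{-1}\mathsf T(\dot f)-\mathsf T(\dot f/\phi_x)\}$ is bounded on the disc. By Vitali's theorem we may differentiate the limit twice. This gives the first term of (4.2).

Next, $m_j=f(\lambda_j)+\beta(\lambda_j)/T+O(T^{-2})$, and this expansion can be differentiated in $\theta$. Hence
$$v_j=v(\lambda_j)+T^{-1}\{(\dot\beta-v\beta)/f\}(\lambda_j)+O(T^{-2}).$$
Riemann sums of smooth periodic functions have error $O(T^{-2})$, so $e^\top(T\Gamma-\mathcal W)e$ tends to the second term.

Finally, in complex coordinates, $e^\top\mathcal Pe=\frac12\sum_{j\ne k}v_jv_k|c_{jk}|^2/(m_jm_k)$. The difference quotients of $g_T$ converge uniformly to those of $g$. By (3.2), the sum tends to the third term. ∎

**Example 4.1 (AR(1) model).** Let $X_t-\rho X_{t-1}=\epsilon_t$, with $\theta=\rho$, and put $x=\rho^2$. Then $\Gamma=1/(1-x)$, and the three terms of (4.2) are
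$$\frac{3x-1}{(1-x)^2},\qquad\frac2{(1-x)^2},\qquad\frac x{(1-x)^2}.$$
Hence $\delta/\Gamma=(1+4\rho^2)/(1-\rho^2)$. As a check, for unit innovation variance the exact and ordinary Whittle scores differ by $\rho(X_1^2+X_T^2)-X_1X_T$ plus a constant. The variance of this expression tends to $\delta$.

**Example 4.2 (MA(1) model).** Let $X_t=\epsilon_t-\psi\epsilon_{t-1}$, with $\theta=\psi$, and put $x=\psi^2$. Again $\Gamma=1/(1-x)$. The three terms are
$$-\frac{1+3x}{(1-x)^2},\qquad\frac{2(1+5x)}{(1-x)^3},\qquad\frac{x(1+6x+x^2)}{(1-x)^4},$$
so
$$\frac\delta\Gamma=\frac{1+8\psi^2+\psi^4-2\psi^6}{(1-\psi^2)^3}.$$
At $\psi=0.9$ the limiting loss is about $1031$ observations, against about $22$ for AR(1) at $\rho=0.9$. The periodogram is thus far more costly in the model where the bias criterion of Hirukawa, Taniguchi and Hallin (2026) favours Whittle's estimator.

**Example 4.3 (A planar field).** Let $\nu=2$ and $f_\theta=(2\pi)^{-2}\{1-2\theta(\cos\lambda_1+\cos\lambda_2)\}^{-1}$, with $|\theta|<\frac14$. At $\theta=0$ we have $\Gamma=2$, and $S$ is the sum of $X_tX_{t'}$ over the $2n(n-1)$ edges of the grid. Averaging over cyclic shifts shows that ${\rm E}[S\mid Y]$ is $1-1/n$ times the same sum over the $2n^2$ edges of the torus. Hence $\delta_T=2(n-1)$ for $n\ge3$, and (4.1) is an equality.

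**Remark 4.1.** For planar fields $\Omega_T$ is of order $T^{-1/2}$. Then (3.7) is a *second-order* convolution theorem with a nondegenerate residual, and first-order efficiency does not imply second-order efficiency. The reason is that $q/\sqrt T$ is of order $T^{-1/4}$. The stochastic expansions assumed by Hirukawa, Taniguchi and Hallin (2026) exclude such a term.

### 4.2. Long memory

**Theorem 4.2.** *Under Assumption L, for every $e\in\mathbb R^p$,*
$$\frac{e^\top\delta_Te}{\log^3T}\longrightarrow\frac{4e_1^2}{3\pi^2}\tan^2(\pi d)\,(1+\pi d\tan\pi d).$$

Thus, for $d\ne0$, the number of observations lost by every efficient periodogram-based estimator tends to infinity. For ARFIMA$(0,d,0)$ with $\theta=d$, division by $\Gamma=\pi^2/6$ gives the entry in the table of Section 1.

*Proof.* By (2.1) and Lemma 3.3(ii), it suffices to find the variance of (3.1). The term $w^\top\dot Rw$ has variance $O(|\dot R|^2)=O(\log T)$ and can be ignored. Since $\operatorname{Var}b=R\Sigma^{-1}R$ and $\operatorname{Cov}(b,z)=R$,
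$$\operatorname{Var}(b^\top Vz)=\operatorname{tr}(VR\Sigma^{-1}RV\Sigma)+\operatorname{tr}(VRVR).$$
By (3.4),
$$|V\Sigma-\Sigma V|^2=|VR-RV|^2\le K\sum_{j\le k}\bar j^{-2\eta}\bar k^{2\eta-2}\{1+\log^2(\bar k/\bar j)\}=O(\log T).$$
Commute $V$ with $\Sigma$ in the first trace and with $R$ in the second. Each trace becomes $\operatorname{tr}(V^2R^2)$, with an error of order $\|V\|\,|R|\,|VR-RV|=O(\log^2T)$. Consequently
$$\operatorname{Var}(\tfrac12b^\top Vz)=\tfrac12\sum_kv_k^2|R_k|^2+O(\log^2T).$$
For fixed $k_0$, the ranges $k\le k_0$ and $k\ge T/k_0$ contribute $O(\log^2T)$. On the remaining range use (3.4) and (3.5), and let $k_0\to\infty$ after $T\to\infty$. The right-hand side becomes
$$4e_1^2\kappa(d)\sum_{1\le k\le T/2}\frac{\log^2(T/k)}k+o(\log^3T)=\tfrac43e_1^2\kappa(d)\log^3T+o(\log^3T).\qquad∎$$

### 4.3. The periodogram at all frequencies

The integrated Whittle estimator and the Yule–Walker estimator use the periodogram between the Fourier frequencies. They are functions of the sample autocovariances $T^{-1}\sum_{t\le T-h}X_tX_{t+h}$, $0\le h<T$. We now show that such estimators can also be improved. Here we do not claim that the residual is the largest possible.

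Let $\phi_1,\phi_2,\dots$ be the coefficients of the best linear predictor from the infinite past, and let $\sigma^2$ be its error variance. Put $\varphi=(\phi_{k+1}/\sigma)_{k\ge0}$.

**Theorem 4.3.** *Let Assumption S hold with $\nu=1$. There is a statistic $Y'$, which determines all sample autocovariances, such that Theorem 3.1 holds with $Y'$ in place of $Y$. Its loss of information converges to a matrix $\delta'$. Moreover, $e^\top\delta'e>0$ whenever $\varphi\ne0$ and $\dot\varphi\ne0$.*

*Proof.* We reflect one zero of a polynomial, a classical ambiguity in phase retrieval (Walther, 1963). Let $x(\omega)=\sum_{t=0}^{T-1}X_{t+1}\omega^t$, and let a star denote reversal of the coefficients. The coefficients of $xx^*$ are $T$ times the sample autocovariances.

Let $\mathcal E$ be the event that $xx^*$ has exactly one zero $\alpha$ in $(0,\frac12)$, counted with multiplicity. On $\mathcal E$, there is a unique polynomial $y$ with $T-1$ coefficients such that either
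$$x=(\omega-\alpha)y\qquad\text{or}\qquad x=(1-\alpha\omega)y .$$
The two candidates have the same product $xx^*$. Set $Y'=(\alpha,y)$ on $\mathcal E$, and $Y'=X$ elsewhere.

*The conditional score.* The maps from $(\alpha,y)$ to the two candidates have absolute Jacobians $|y(\alpha)|$ and $|y^*(\alpha)|$. Let $Q$ be the quadratic form of $G^{-1}$, applied to coefficient vectors. Then
$$Q((1-\alpha\omega)y)-Q((\omega-\alpha)y)=(1-\alpha^2)\{Q(y)-Q(\omega y)\}.$$
The vector of $y$ ends with a zero and that of $\omega y$ begins with one. Splitting off the prediction error of that coordinate gives
$$Q(y)-Q(\omega y)=(\varphi_T\cdot y^*)^2-(\varphi_T\cdot y)^2,$$
where $\varphi_T$ is the analogue of $\varphi$ for prediction from $T-1$ values. The conditional probability $p_1$ of the first candidate therefore satisfies
$$\log\frac{p_1}{1-p_1}=\log\Big|\frac{y(\alpha)}{y^*(\alpha)}\Big|+\Phi,\qquad\Phi=\frac{1-\alpha^2}2\big\{(\varphi_T\cdot y^*)^2-(\varphi_T\cdot y)^2\big\}.$$
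The conditional score $s'$ equals $(1-p_1)\nabla\Phi$ at the first candidate, $-p_1\nabla\Phi$ at the second, and $0$ outside $\mathcal E$.

*Its limit.* The vector $\varphi_T$ is read off the first column of $G^{-1}$. Inverses of finite sections of a positive invertible operator converge strongly to its inverse. Hence $\varphi_T\to\varphi$ and $\nabla\varphi_T\to\nabla\varphi$ in $\ell^2$.

By Lemma 3.3(iv), $(x,x^*,\Delta_T)$ converges in law to an independent triple $(F,F^*,\Delta)$. Here $F$ and $F^*$ are copies of $\sum_{t\ge0}X_{t+1}\omega^t$, and convergence is locally uniform in the unit disc. Almost surely, the zeros of $FF^*$ in $[0,\frac12]$ are simple and avoid the endpoints, by Bulinskaya's lemma and independence. By Hurwitz's theorem, $\mathbf 1_{\mathcal E}$, $\alpha$ and the choice of candidate converge jointly with the triple.

For the first candidate, $y_k=\sum_{i\ge0}\alpha^ix_{k+1+i}$ and $y^*_k=\sum_{i=0}^k\alpha^ix^*_{k-i}$. The second candidate is symmetric. The scalar products in $\Phi$ and $\nabla\Phi$ are thus series with weights $\alpha^i\le2^{-i}$. Their terms are linear forms in $X$ with bounded variances, and these forms converge jointly in law.

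It follows that $s'$ converges in law to a function $s'_\infty$ of $(F,F^*)$, independent of $\Delta$. Since $\|s'\|_4\le2\|q\|_4=O(1)$, its covariance converges to $\delta'=\operatorname{Var}s'_\infty$. The proof of Theorem 3.1 used only two properties of $Y$: it determines $S^{\rm W}$, and its conditional score is asymptotically independent of $\Delta_T$. Both hold for $Y'$.

*Positivity.* Given the other coefficients, the first two coefficients of $F$ have a nondegenerate Gaussian law. So with positive probability $F$ has exactly one zero in $(0,\frac12)$ and $F^*$ has none. On this event $0<p_1<1$ and
$$\dot\Phi=(1-\alpha^2)\{(\varphi\cdot y^*)(\dot\varphi\cdot y^*)-(\varphi\cdot y)(\dot\varphi\cdot y)\},\qquad y=\frac F{\omega-\alpha},\quad y^*=\frac{F^*}{1-\alpha\omega}.$$
Given $F$, the first product is a product of two centred jointly Gaussian variables with positive variances, so its law has no atom. Hence $e^\top s'_\infty\ne0$ with positive probability. ∎

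## Appendix

### Proof of Lemma 3.1

A unitary change of coordinates within each block turns $R$ into the matrix with zero diagonal and off-diagonal entries $c_{jk}/(m_jm_k)^{1/2}$.

*Assumption S.* The matrix $G$ and its derivatives have bounded symbols, and $f$ is bounded below. The $m_j$ are Fejér means of $f$. This gives the bounds on the operator norms and on the derivatives of $\log m_j$. Next,
$$c_{jk}=\frac1{(2\pi)^\nu T}\sum_h\gamma(h)e^{-ih\cdot\lambda_j}\prod_{a=1}^\nu\sum_{t_a}e^{-2\pi it_a(j_a-k_a)/n},$$
where $|h_a|<n$ and $t_a$ runs over $n-|h_a|$ consecutive integers. The inner sum has modulus at most $n$. If $j_a\ne k_a$, it has modulus at most $|h_a|$, because the sum over a full period vanishes.

So if $j$ and $k$ differ in $r$ coordinates, $c_{jk}$ and its derivatives are $O(n^{-r})$. For each $k$ there are $O(n^r)$ such $j$. This proves (i), and summation over $k$ completes (3.3).

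*Assumption L: the entries.* Let $\theta$ vary in a small complex neighbourhood of a real point, with $d'=\operatorname{Re}d\in[-\eta,\eta]$. For $0<|\lambda|\le\pi$ we have $|\partial_\lambda^rf_\theta|\le K_r|\lambda|^{-2d'-r}$. A dyadic decomposition in $\lambda$ and integration by parts show that the $r$th difference of $\gamma$ is $O(h^{2d'-1-r})$ for $r\le3$. The sequence $\gamma(h)-\gamma(T+h)$ obeys the same bounds, uniformly in $T$. Put
$$\tilde g(\lambda)=\sum_{h\ge1}\{\gamma(h)-\gamma(T+h)\}\sin h\lambda,$$
so that $\tilde g(\lambda_j)=g_T(\lambda_j)$.

Split this series by a smooth dyadic partition in $h$. Estimating directly, or summing by parts three times, we find that the piece $\tilde g_H$ with $h\asymp H$ satisfies
$$|\tilde g_H(\lambda)|\le KH^{2d'}\min\{H|\lambda|,(H|\lambda|)^{-3}\},\qquad|\tilde g_H'(\lambda)|\le KH^{2d'+1}\min\{1,(H|\lambda|)^{-3}\}.\tag{A.1}$$
Summation over $H$ gives $|\tilde g(\lambda)|\le K|\lambda|^{-2d'}$ and $|\tilde g'(\lambda)|\le K|\lambda|^{-2d'-1}$. Also $\tilde g(0)=0$.

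Take distinct frequencies with $|j|\le|k|\le T/2$. In (3.2), use the bound on $\tilde g'$ if their distance on the circle is less than $|\lambda_k|/2$, and the bound on $\tilde g$ otherwise. This yields
$$\big|c_{jk}\,(\bar j\bar k/T^2)^d\big|\le K\bar j^{-\eta}\bar k^{\eta-1}.$$

The Fejér kernel is at most $KT/(1+T^2\lambda^2)$ on $[-\pi,\pi]$, and at least $T/K$ for $|\lambda|\le1/T$. Hence $m_k(\bar k/T)^{2d}$ is bounded, and it is bounded away from zero for real $\theta$. Both normalized quantities are analytic in $\theta$. Cauchy's estimates now give (3.4) and the bounds on the derivatives of $\log m_k$. Summation gives $|R'_k|^2\le K/\bar k$ and $|R'|^2\le K\log T$.

*Assumption L: the operator norms.* Since $\eta<\frac12$, Schur's test with weights $\bar k^{-1/2}$ gives $\|R'\|\le K$. The inverse of a compression of a positive operator is at most the compression of its inverse, so $\mathsf T(f)^{-1}\le\mathsf T(1/f)$. The density $1/f$ is again of ARFIMA type, with parameter $-d$, and its Fejér means are comparable to $1/m_k$. The upper bound just proved, applied to $1/f$, gives $\|\Sigma^{-1}\|\le K$.

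*Assumption L: the limit (3.5).* Write $\Gamma_{\rm E}$ for Euler's gamma function. The ARFIMA autocovariances satisfy (Hosking, 1981)
$$h^{1-2d}\gamma(h)\to2f^*(0)\,\Gamma_{\rm E}(1-2d)\sin\pi d .$$
Let $\lambda\downarrow0$ with $T\lambda\to\infty$. For $h\asymp1/\lambda$ we have $\gamma(T+h)=o(h^{2d-1})$, so the pieces of $\tilde g$ at these scales are asymptotically Riemann sums. The other pieces are controlled by (A.1). Therefore
$$\lambda^{2d}\tilde g(\lambda)\to2f^*(0)\,\Gamma_{\rm E}(1-2d)\sin(\pi d)\int_0^\infty x^{2d-1}\sin x\,dx=\pi f^*(0)\tan\pi d .$$
The bound on the Fejér kernel also gives $m_k\sim f^*(0)\lambda_k^{-2d}$ when $k\to\infty$ and $k/T\to0$. If $j/k\to x\notin\{0,1\}$, then (3.2) yields
$$\frac{k^2|c_{jk}|^2}{m_jm_k}\to\frac{\tan^2\pi d}{4\pi^2}\cdot\frac{(\operatorname{sign}(x)|x|^{-d}-|x|^d)^2}{(x-1)^2}.$$
Now $|R_k|^2=2\sum_{j\ne k}|c_{jk}|^2/(m_jm_k)$, where $j$ runs over all frequencies. The bound (3.4) justifies passing to the integral over $x\in\mathbb R$. The two half-lines contribute the standard integrals
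$$\int_0^\infty\frac{(x^d-x^{-d})^2}{(1-x)^2}dx=2-4\pi d\cot2\pi d,\qquad\int_0^\infty\frac{(x^d+x^{-d})^2}{(1+x)^2}dx=2+\frac{4\pi d}{\sin2\pi d}.$$
Their sum is $4(1+\pi d\tan\pi d)$, which proves (3.5). ∎

### Proof of Lemma 3.2

Given $Y$, the phases have density proportional to $\exp(z^\top b/2)$. For a two-dimensional block $k$, let $\partial_k$ be differentiation with respect to its angle, and let $z_k^\perp$ be $z_k$ rotated by $\pi/2$. Then $\partial_kz_k=z_k^\perp$ and $\partial_kz_k^\perp=-z_k$. Integration by parts on the circle gives, for smooth $\phi$,
$${\rm E}\big[\partial_k\phi+\phi\,z_k^\perp\cdot b_k\mid Y\big]=0 .$$
Put $c=Cz$ and take $\phi=c_k\cdot z_k^\perp$. Since $z_k=w_k+b_k$, we obtain
$${\rm E}[c_k\cdot w_k\mid Y]={\rm E}\big[z_k^\perp\cdot C_{kk}z_k^\perp+c_k^\top N_kb_k\mid Y\big],\qquad N_k=z_k^\perp(z_k^\perp)^\top-I_2 .$$
Thus $w^\top Cz$ has the same conditional expectation as
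$$\sum_{k\ {\rm scalar}}c_kw_k+{\sum_k}'z_k^\perp\cdot C_{kk}z_k^\perp+{\sum_k}'c_k^\top N_kb_k,$$
where the primed sums run over the two-dimensional blocks. Conditioning does not increase variance. The first two sums are Gaussian quadratic forms, with variances at most $K\sum_{k\ {\rm scalar}}|C_k|^2$ and $K\sum_k|C_{kk}|^2$.

Expand the third sum in Wick polynomials of $z$. A Wick polynomial of degree $r$ with coefficient tensor $A$ has variance at most $r!\,\|\Sigma\|^r|A|^2$. The quartic part of the $k$th summand has four linear factors: $c_k=C_kz$, $b_k=R_k\Sigma^{-1}z$, and two copies of $z_k^\perp$. There are three kinds of nonconstant terms.

1. *No factors are paired.* The $k$th tensor has norm at most $K|C_k||R_k|$. Two of its indices lie in block $k$, so the tensors for different $k$ have disjoint supports.

2. *The two copies of $z_k^\perp$ are paired.* Together with the term $-I_2$, this gives the coefficient matrix $C^\top\operatorname{diag}({\rm E}N_k)R\Sigma^{-1}$, with $N_k=0$ on scalar blocks. Since $|{\rm E}N_k|=|R_{kk}|$ and $\|R\Sigma^{-1}\|\le K$, its squared norm is at most $K\sum_k|C_k|^2|R_{kk}|^2$.

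3. *Any other single pair is formed.* At least one copy of $z_k^\perp$ remains, so for each type of pairing the supports are again disjoint. By the Cauchy–Schwarz inequality, the $k$th coefficient has norm at most $K|C_k||R_k|$.

The variance of the third sum is therefore at most $K\sum_k|C_k|^2|R_k|^2$. ∎

### Proof of Lemma 3.3

(i) Up to nonrandom terms, $q$ is the gradient of $\frac12z^\top Az$ with $A=I-\Sigma^{-1}=R\Sigma^{-1}$. By (3.3), $A$ and its first two derivatives have Frobenius norm $O(a_T^{1/2}/\tau_T)$. Differentiating $z^\top Az$ replaces $A$ by $\dot A-(VA+AV)/2$. So the matrices of $q(t)$ and $\nabla q(t)$, as forms in $D_t^{-1}OX$, have Frobenius norms $O(a_T^{1/2})$ and $O(\tau_Ta_T^{1/2})$. This vector has bounded covariance under ${\rm P}_\theta$, because $m_j(t)/m_j(\theta)\to1$ uniformly. Both bounds follow.

(ii) Let $C$ be the matrix in (3.1). Using $\Sigma^{-1}=I-\Sigma^{-1}R$, we get
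$$|C_k|\le K\big(|\dot R_k|+\tau_T|R_k|\big),\qquad|C_{kk}|\le K\big(|\dot R_{kk}|+|\dot R_k||R_k|+\tau_T|R_{kk}|\big).$$
Under S, Lemmas 3.1 and 3.2 give the bound $K(T/n^2+1/n)=O(n^{\nu-2})$. Under L, they give $K\tau_T^2(1+\sum_k\bar k^{-2})=O(\log^2T)$.

(iii) We have $\operatorname{Var}(e^\top S^{\rm W})=\frac12\operatorname{tr}V^2+O(a_T)$. Fejér's theorem gives $(2T)^{-1}\operatorname{tr}V^2\to e^\top\Gamma e$; under L, the frequencies near zero are controlled by (3.4). Since $\operatorname{Var}q=o(T)$, it follows that $I_T/T\to\Gamma$.

Put $H_t=G_\theta^{-1/2}G_tG_\theta^{-1/2}-I$, and let $N=G_\theta^{-1/2}X$, a standard normal vector. From $G=O^\top D\Sigma DO$ and Lemma 3.1, the derivatives of $H_t$ of order $r=1,2$ have operator norm $O(\tau_T^r)$. Hence $\|H_t\|\to0$, and $H_t$ differs from its linearization at $\theta$ by $O(\tau_T^2/\sqrt T)$ in Frobenius norm. The linearization has squared Frobenius norm $2u^\top I_Tu/T$. The remaining claims follow by diagonalizing $H_t$ in
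$$\log(d{\rm P}_t/d{\rm P}_\theta)=\tfrac12N^\top H_t(I+H_t)^{-1}N-\tfrac12\log\det(I+H_t).$$

(iv) We use Gaussian integration by parts; compare Nourdin and Rosiński (2014). By (i) and (ii),
$$\operatorname{Cov}(S,q)=\operatorname{Var}q+\operatorname{Cov}(S^{\rm W},{\rm E}[q\mid Y])=o\big((Ta_T)^{1/2}\big).$$
Let $\Xi$ be a fixed linear combination of the coordinates of $a_T^{-1/2}q(\theta)$ and of the given linear forms. Write $\Delta=e^\top\Delta_T=N^\top AN-\operatorname{tr}A$. By the proof of (iii), $\|A\|=O(\tau_T/\sqrt T)$ and $2|A|^2\to e^\top\Gamma e$.

Take gradients with respect to $N$. Then $\frac12|\nabla\Delta|^2\to e^\top\Gamma e$ in $L^2$. Also $\nabla\Delta\cdot\nabla\Xi\to0$ in $L^2$, since its mean is $2\operatorname{Cov}(\Delta,\Xi)\to0$ and its variance is $O(\|A\|^2)$.

Let $\chi(x)={\rm E}\,e^{ix\Delta+i\Xi}$. The identity ${\rm E}[\Delta\phi]=\frac12{\rm E}[\nabla\Delta\cdot\nabla\phi]$ gives
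$$\chi'(x)=-x\,e^\top\Gamma e\,\chi(x)+o(1),$$
locally uniformly in $x$. Hence $\chi(1)=\exp(-\frac12e^\top\Gamma e)\,\chi(0)+o(1)$. This proves asymptotic normality of $\Delta_T$ and its asymptotic independence from $a_T^{-1/2}q(\theta)$ and the linear forms. By (ii), $q(\theta)$ may be replaced by $s(\theta)$. ∎
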